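# Frozen Softmax Attention on an Append-Only Transcript: Feedback Gain Determines the Regret Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer with fixed finite weights gives each past interaction a vanishing share of its attention as its transcript grows. We ask how well it can learn by reinforcement over an unlimited lifetime. We study decoders with bounded attention scores and Lipschitz tokenwise maps. At each step the decoder receives the current state in a fresh query token, samples an action, and appends one record containing the transition and a bounded real vector of its choice. Every such decoder has a finite *feedback gain*, which bounds its response to an average change in the transcript. For finite episodic Markov decision processes (MDPs) and every $L>1$, the optimal worst-case regret exponent at gain $L$ is exactly $L/(2L-1)$. In particular, no decoder in this class attains $\widetilde O(\sqrt T)$ regret.

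The matching upper bound uses one attention head and a general Lipschitz tokenwise map. A second construction uses only gated-ReLU layers after the head. It has polynomial size and regret $\mathrm{poly}(S,A,H,1/\varepsilon)\,T^{1/2+\varepsilon}$ at all horizons simultaneously. Without the written vector, every decoder in the class has linear regret on some three-state MDP. The upper bounds are existence results in real arithmetic and make no claim about training.

## 1 Introduction

An in-context learner keeps its weights fixed while its experience grows. These two facts conflict. With bounded attention scores, one record in a transcript of length $t$ receives attention of order $1/t$. Reinforcement learning (RL) nevertheless requires the agent to act differently when two empirical averages differ by $t^{-1/2}$.

Sui, Tang and Chen (2026) show that a fixed softmax decoder can run policy mirror descent in closed loop, with its returned policies entering later inputs. Their weights are chosen for a declared horizon cap, and their critic receives balanced generative samples. They list two matters as outside their construction: choosing coverage endogenously, and handling an unlimited transcript at fixed finite routing margins.

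We ask *what regret one frozen softmax decoder can achieve when it must gather its own data and keep all of it in context*. We work with finite episodic MDPs and the decoders defined in Section 3. The answer is governed by the strength $L$ of the feedback from past outputs to the next output:

$$
\text{optimal regret exponent}=\frac{L}{2L-1}=\frac12+\frac1{4L-2},\qquad L>1. \tag{1}
$$

There are four contributions. **First**, every decoder in the class has finite gain, and (1) is a lower bound whatever its depth and width. **Second**, one attention head followed by a Lipschitz map approaches (1) arbitrarily closely on all MDPs of a given size. **Third**, a gated-ReLU decoder of polynomial size attains exponent $1/2+\varepsilon$ at gain $\mathrm{poly}(S,A,H)/\varepsilon$, with a polynomial regret constant. **Finally**, the written feedback is necessary: a decoder that sees only raw transitions has linear regret.

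## 2 Related Work

Algorithm Distillation and decision pretraining obtain in-context RL from interaction histories (Laskin et al., 2023; Lee et al., 2023). Lin, Bai and Mei (2024) prove regret bounds with ReLU-attention constructions sized for a given horizon. Xie et al. (2026) treat policy evaluation with softmax attention, and Liang and Lai (2026) treat policy improvement with linear attention. Anand et al. (2026) implement Q-learning by updating a fixed set of continuous context slots. Wu, Wang and Yao (2026) compile general Lipschitz learners over a fixed horizon.

The bounded influence of single tokens goes back to Hahn (2020); see also Chiang and Cholak (2022), Veličković et al. (2025) and Xiang (2026). Our Lemma 1 is a causal form of that argument. Blumer et al. (2026) show that a fixed Transformer generating indefinitely follows an ordinary differential equation in logarithmic time. They also use a weighted norm to control triangular dependence, as we do. Kuang and Wager (2021) find limits of Lipschitz sampling rules in the diffusion scaling of bandits.

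| Work | Context | Finite softmax weights valid for | Conclusion |
|---|---|---|---|
| Sui et al. | capped packets | one horizon cap | returned-policy error |
| Anand et al. | updated slots | one horizon | emulation |
| Wu et al. | growing | one horizon | emulation |
| Blumer et al. | growing | all lengths | limiting dynamics |
| This paper | growing | all horizons | matching regret exponents |

Several tools are borrowed. Exploring in inverse proportion to estimated regret comes from Abe and Long (1999), and its policy-cover form from Foster et al. (2021). Learning from delayed batches is studied by Perchet et al. (2016) and Zhang et al. (2022). Clocked phases are standard in analog computation (Branicky, 1995; Bournez, Graça and Pouly, 2017). Amplifying a small signal by positive feedback is the principle of a regenerative comparator. To our knowledge, (1) is new, as is the attainment of sublinear regret in all episodic MDPs within this class.

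## 3 Frozen decoders and feedback gain

**Environment.** A *shape* consists of layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states in total, and $A\ge2$ actions. An MDP $M$ gives each pair $y=(s,a)$ a random reward in $[0,1]$ with mean $r(y)$, and a transition law $P(\cdot\mid y)$ on the next layer. After layer $H$ a new episode starts at $s_1$.

Let $d^\pi(y)$ be the probability that policy $\pi$ visits $y$ in an episode, and let $J(\pi)=\sum_y d^\pi(y)r(y)$. With $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)$, put

$$
\mathrm{reg}(\pi)=J^\star-J(\pi)=\sum_y d^\pi(y)\,\mathrm{gap}(y),\qquad
\mathrm{Reg}_M(T)=\mathbb E\sum_{t=1}^T\mathrm{gap}(s_t,a_t).
$$

When $H$ divides $T$, the latter is the usual episodic regret.

**Protocol.** At step $t$ the context consists of a start token at position $0$, records $x_1,\dots,x_{t-1}$, and a query at position $t$ that contains only $s_t$. The decoder returns an action distribution $p_t$ and a vector $z_t$ in a fixed compact box $Z$. The action is sampled from $p_t$. The query is then replaced by the record

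$$
x_t=(o_t,z_t),\qquad o_t=(s_t,a_t,r_t,s_{t+1}).
$$

Records are never changed or removed. The vector $z_t$ may hold, for example, a policy and a critic. The decoder is *raw* if $Z$ is a single point.

**Architecture.** A *frozen decoder* embeds a record by a bounded function of $o$ plus a linear function of $z$. Uniformly bounded position vectors may be added. It then applies finitely many sublayers of two kinds:

- locally Lipschitz tokenwise maps;
- residual multi-head causal softmax attention with scores $\langle W_Qh_i,\Omega_{ij}W_Kh_j\rangle+b_{ij}$, where $\Omega_{ij}$ and $b_{ij}$ are uniformly bounded.

A locally Lipschitz readout at the query gives $(p_t,z_t)$. The *depth* $D$ is the number of attention sublayers. This class includes ordinary and gated feed-forward layers, LayerNorm with a positive stabilizer, and rotary or sinusoidal encodings.

**Gain.** Fix a norm on the written vectors. For two contexts with the same length and query, set

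$$
f_i=\mathbf 1\{o_i\ne o_i'\}+\|z_i-z_i'\|\quad(0<i<t),\qquad f_0=f_t=0,
$$

and let $(\mathsf{Av}f)_i=(f_0+\dots+f_i)/(i+1)$. The decoder has *gain at most $L$* if, for some norm and some $c_1,\dots,c_D\ge0$ with sum at most $L$, all such pairs satisfy

$$
\mathrm{TV}(p_t,p_t')+\|z_t-z_t'\|\le\sum_{j=1}^Dc_j(\mathsf{Av}^jf)_t. \tag{2}
$$

At depth one, the output moves by at most $L$ times the mean distance between corresponding records.

**Lemma 1 (Finite gain).** *Every frozen decoder has finite gain.*

## 4 The exact regret exponent

**Theorem 1 (Gain and regret).** *Fix any shape and any $L>1$. Suprema are over MDPs of that shape.*

*(a) Every frozen decoder with gain at most $L$ satisfies, for every $T\ge1$,*

$$
\sup_M\mathrm{Reg}_M(T)\ge\frac{L-1}{28L}\,T^{L/(2L-1)}.
$$

*(b) For every $\varepsilon>0$ there is a frozen decoder with gain at most $L$, one attention head and no positional encoding, such that for every $T\ge1$,*

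$$
\sup_M\mathrm{Reg}_M(T)\le C\,T^{L/(2L-1)+\varepsilon}.
$$

*The constant $C$ depends on the shape, $L$ and $\varepsilon$. The tokenwise map in (b) is Lipschitz but is not claimed to be a finite network.*

By Lemma 1, every frozen decoder therefore has worst-case regret exponent strictly above $1/2$.

### 4.1 Why this exponent appears

A reward difference $\theta$ can reach the decision at time $T$ by two routes. The first $t_0$ samples reveal it with statistical strength $\theta\sqrt{t_0}$. Later samples enter through attention averages, and feedback can amplify their effect only to about $\theta(T/t_0)^{L-1}$. Balancing these quantities shows that differences below $T^{-(L-1)/(2L-1)}$ cannot be acted on. Such a difference costs $T^{L/(2L-1)}$ in regret.

### 4.2 Construction

Uniform attention over the written vectors acts as a register that evolves in logarithmic time. Some registers form a clock. Others periodically clear themselves, record an exploration policy at amplitude about $t^{-1/2}$, and amplify it until it can be executed.

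The small amplitude is essential. The policy is sensitive to changes of about $t^{-1/2}$ in the empirical frequencies, but its product with $t^{-1/2}$ can be made Lipschitz. Amplification at a rate near $L-1$ then takes exactly the delay that Section 4.1 allows. Appendix C shows that this delayed policy explores enough in every MDP.

## 5 Finite-network compilation

A gated-ReLU sublayer is $h\mapsto h+W_3(\mathrm{ReLU}(W_1h)\odot W_2h)$ (Shazeer, 2020). Given a constant coordinate, such sublayers compute affine maps, maxima and products exactly.

**Theorem 2 (Polynomial-size decoder).** *For every shape and every $0<\varepsilon\le1/10$, there is a frozen decoder consisting of one softmax head, gated-ReLU sublayers and an affine readout, with the following properties. It has no normalization and no positional encoding. Its size and weights are at most $\mathrm{poly}(S,A,H,1/\varepsilon)$, and its gain is at most $\mathrm{poly}(S,A,H)/\varepsilon$. For all MDPs of that shape and all $T\ge1$,*

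$$
\mathrm{Reg}_M(T)\le\mathrm{poly}(S,A,H,1/\varepsilon)\,T^{1/2+\varepsilon}.
$$

These layers cannot divide by a vanishing visit frequency. The construction instead stores a numerator and a denominator, then amplifies both until the denominator is nearly one. Together with Theorem 1(a), it shows that the best exponent for these networks is $1/2+\Theta(1/L)$ as $L\to\infty$ at a fixed shape.

## 6 Why written feedback is necessary

**Theorem 3 (Raw transcripts).** *Take $H=2$, $S=3$ and $A=2$. For every raw frozen decoder of depth $D$ and gain at most $L$, where $L\ge1$, there are two MDPs such that for every even $T$,*

$$
\mathrm{Reg}_{M_1}(T)+\mathrm{Reg}_{M_2}(T)\ge\frac{c_D\,T}{L(1+\log L)^{D-1}}.
$$

*Here $c_D>0$ depends only on $D$.*

The obstruction is a rarely visited state. If the agent behaves well elsewhere, its two transcripts are too similar for it to choose different actions there.

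The theorems also apply when the weights are designed for one horizon.

**Corollary 4 (Gain needed at horizon $T$).** *Fix the shape of Theorem 3, a depth bound and a sufficiently large constant $c$. The least gain permitting worst-case regret at most $\sqrt T(\log T)^c$ at horizon $T$ is $\Theta(\log T/\log\log T)$. For raw decoders it is at least $\sqrt T/\mathrm{polylog}\,T$.*

*Proof.* Use Theorem 2 with $\varepsilon=\log\log T/\log T$. For $L\ge2$, Theorem 1(a) forces $T^{1/(4L-2)}\le56(\log T)^c$. Theorem 3 gives the last claim. ∎

## 7 Scope and Boundaries

The results have four limits. **First**, the lower bounds require bounded scores and a Lipschitz action distribution. They do not cover sliding windows, unbounded recency biases, length-scaled logits, argmax decoding or LayerNorm with zero stabilizer. **Second**, they assume one record per step and a query that contains only the current state. Placing the previous action or written vector in the query creates a direct recurrent path, which (2) does not describe. **Third**, the constructions use exact real arithmetic and readouts that can produce arbitrarily small probabilities. They do not implement mirror descent, and we do not show that training finds them. **Fourth**, the exact exponent is for general Lipschitz tokenwise maps, with a constant that may be exponential in $H$. For gated-ReLU networks we determine only the order of the excess over $1/2$.

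## 8 Conclusion

Sui et al. emphasize that feeding a decoder's outputs back into its inputs can turn small errors into failures of control. On an unlimited transcript, the same feedback is what allows learning to continue. Within the class studied here, regret is linear without written feedback, and with feedback of gain $L>1$ the optimal exponent is $L/(2L-1)$.

## Appendix A. Complete lower-bound proofs

### A.1 Proof of Lemma 1

By induction over sublayers, hidden states lie in a bounded set independent of the context length. The tokenwise maps are Lipschitz there, and all scores are bounded.

Consider two inputs to an attention sublayer whose distance at position $j$ is $e_j$. Along the segment joining them, every attention weight at position $i$ is at most $C/(i+1)$. Score $(i,j)$ changes by at most $C(e_i+e_j)$. Differentiating the softmax average therefore bounds the output distance by $C(e_i+(\mathsf{Av}\,e)_i)$.

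Composition gives the bound $C((I+\mathsf{Av})^Df)_t$ at the query. The identity term vanishes because $f_t=0$, which proves (2). ∎

### A.2 Proof of Theorem 1(a)

Let $M_\theta$, for $|\theta|\le1/4$, pass through one fixed state per layer regardless of the actions. Let $Y_t\in\{\pm1\}$ be independent with $\Pr(Y_t=1)=1/2+\theta$. Action 1 pays $(1+Y_t)/2$ and every other action pays $(1-Y_t)/2$. For $\theta>0$,

$$
\mathrm{Reg}_{M_\theta}(T)+\mathrm{Reg}_{M_{-\theta}}(T)
=2\theta\sum_{t\le T}\bigl[1-\Pr\nolimits_\theta(a_t=1)+\Pr\nolimits_{-\theta}(a_t=1)\bigr]. \tag{3}
$$

Introduce a hybrid environment whose first $t_0$ signals have parameter $-\theta$ and whose later signals have parameter $\theta$.

*The hybrid and $M_\theta$.* Each of the first $t_0$ signals contributes at most $16\theta^2$ to the relative entropy. By Pinsker's inequality, the two transcript laws are within $3\theta\sqrt{t_0}$ in total variation.

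*The hybrid and $M_{-\theta}$.* Couple signals and actions maximally at each step. The first $t_0$ records agree, and each later signal differs with probability $2\theta$. Write $\lambda=L-1$. We claim that the expected distance between the records at step $t$ is at most

$$
U_t=\begin{cases}0,&t\le t_0,\\ (2\theta/\lambda)\bigl(L(t/t_0)^\lambda-1\bigr),&t>t_0.\end{cases}
$$

Suppose this holds before $t$. Since $U$ is nondecreasing, every iterated average of $(U_0,\dots,U_{t-1},0)$ is at most $t^{-1}\sum_{i<t}U_i$. By (2), the expected distance at $t>t_0$ is at most

$$
2\theta+\frac Lt\sum_{i=t_0+1}^{t-1}U_i
\le2\theta+\frac{2\theta L}{\lambda}\bigl((t/t_0)^\lambda-1\bigr)=U_t.
$$

Here we used $\sum_{i=t_0+1}^{t-1}i^\lambda\le(t^L-(t_0+1)^L)/L$. The same computation bounds the probability that the actions differ by $U_t$.

Put $B_T=T^{\lambda/(2\lambda+1)}$ and $t_0=\lceil B_T^2\rceil$. For all $t\le T$,

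$$
\Pr\nolimits_\theta(a_t=1)-\Pr\nolimits_{-\theta}(a_t=1)
\le3\theta\sqrt{t_0}+\frac{2\theta L}{\lambda}(T/t_0)^\lambda\le\frac{7L}{\lambda}\theta B_T.
$$

Choose $\theta=\lambda/(14LB_T)$. Then (3) is at least $\theta T$, so one of the two regrets is at least $\theta T/2$. This is the stated bound. ∎

### A.3 Proof of Theorem 3

The second layer has a rare state, reached with probability $p$ regardless of the action, and a common state. At every state the correct action pays 1 and the other pays 0. Action 1 is correct everywhere, except that action 2 is correct at the rare state of $M_2$.

Suppose $f\in[0,1]^{t+1}$ has mean at most $x\le1$. Then $(\mathsf{Av}f)_i\le\min\{1,x(t+1)/(i+1)\}$, so $\mathsf{Av}f$ has mean at most $x(1+\log(1/x))$. Iterating,

$$
(\mathsf{Av}^jf)_t\le x\bigl(1+\log(1/x)\bigr)^{j-1}. \tag{4}
$$

Take $p=8c_D/(L(1+\log L)^{D-1})$. For small enough $c_D$, we have $p\le1/2$ and

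$$
2pL\bigl(1+\log(1/(2p))\bigr)^{D-1}\le1/2.
$$

Couple the two runs with identical states, and suppose their regrets sum to less than $pT/8$. Corresponding records differ only at the rare state or when one run makes a mistake. For $T/2\le t\le T$, the vector $\mathbb Ef$ therefore has mean at most $2p$.

For even $t$, the event that $s_t$ is rare is independent of $f$. Conditional on that event, (2) and (4) bound the expected distance between the action distributions by $1/2$. The two mistake probabilities at step $t$ thus sum to at least $p/2$. There are at least $T/4$ such steps, a contradiction. ∎

## Appendix B. Registers, clock and sampling certificates

**Registers.** Fix an integer $N\ge3$ and put $n_t=N+t-1$. We often identify time $t$ with $n=n_t$. The single head gives the start token score $\log(N-1)$ and all other tokens score zero. A record's value vector contains $z$, its pair and transition indicators, and its reward in a coordinate indexed by the pair. The query's value vector is zero.

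With a suitable start value, the head returns

$$
m_t=\frac{Nm_1+\sum_{i<t}z_i}{n_t}
$$

for any chosen $m_1$. It also returns a vector $X_t$, whose entries $X_t(y)$, $X_t(y,s')$ and $X_t(y,\mathrm r)$ are the visit count, transition count and reward sum divided by $n_t$. Writing $z_t=m_t+G(m_t,X_t)$ gives

$$
m_{t+1}=m_t+\frac{G(m_t,X_t)}{n_t+1}. \tag{5}
$$

Before use, registers are clipped to a box containing their intended trajectories. Outputs are then bounded on all contexts. For two contexts, $\|m-m'\|+\|X-X'\|_\infty\le(\mathsf{Av}f)_t$. Bounding the gain thus reduces to bounding the Lipschitz constant of the tokenwise map.

**Power registers.** For $0\le\alpha\le2$, take $G=-\alpha b$ and $b_1=cN^{-\alpha}$. Then $b_t=cn_t^{-\alpha}(1+O(1/N))$. For large $N$ this is within a factor 2 of $cn_t^{-\alpha}$, which we write as $b\approx cn^{-\alpha}$.

**Clock.** Fix $\omega>0$. Take a real register $v$ and a complex register $\zeta$ with

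$$
G_v=-v^2,\quad v_1=1/\log N,\qquad G_\zeta=i\omega v\zeta,\quad\zeta_1=1.
$$

Both $1/v_{t+1}-1/v_t$ and $\log(n_{t+1}/n_t)$ lie in $[1/(n_t+1),1/n_t]$. Hence $|1/v_t-\log n_t|\le1/N$.

The angle $\vartheta_t$ of $\zeta_t$ increases by $\arctan(\omega v_t/(n_t+1))$. For $N\ge C(1+\omega^2)$, it follows that:

- $1\le|\zeta_t|\le2$;
- each angle increment is within a factor 2 of both $\omega/((n_t+1)\log n_t)$ and $\omega(\log\log n_{t+1}-\log\log n_t)$;
- $\vartheta_t-\omega\log\log n_t$ converges, since its increments are $O(1/(n_t\log^2n_t))$.

For an arc $(\alpha,\alpha')$ of length at most $\pi/2$, define the *gate*

$$
g(\zeta)=\mathrm{clip}_{[0,1]}\bigl(k\min\{\operatorname{Im}(\zeta e^{-i\alpha}),-\operatorname{Im}(\zeta e^{-i\alpha'})\}\bigr).
$$

It vanishes outside the cone over the arc. It equals one inside the cone when $|\zeta|\ge1$ and the angle is at least $2/k$ from both ends. Clock and gate values are deterministic.

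**Concentration.** Let $\mathrm{err}(X,M)$ be the largest of the quantities

$$
|X(y,s')-X(y)P(s'\mid y)|,\qquad|X(y,\mathrm r)-X(y)r(y)|.
$$

Transitions out of layer $H$ are ignored throughout. Given deterministic $\xi_t$, let $\mathcal E_t$ be the event that $\mathrm{err}(X_t,M)\le\xi_t$ and, for all $y$,

$$
X_t(y)+\xi_t\ge\frac1{n_t}\sum_{\text{episodes }e\text{ completed before }t}\Pr(e\text{ visits }y\mid\text{history before }e). \tag{6}
$$

Azuma's inequality gives

$$
\Pr(\mathcal E_t^c)\le2SA(S+2)\exp(-n_t\xi_t^2/2). \tag{7}
$$

**Occupancies.** A *model* is an MDP whose transition rows may sum to less than one, with missing mass ending the episode. The definitions of $d^\pi$, $J$ and $\mathrm{reg}$ still apply. Both $d^\pi$ and $J$ are nondecreasing in the entries of the model. A convex combination $\mu$ of occupancies is the occupancy of the policy $\mu(s,a)/\mu(s)$, where $\mu(s)=\sum_a\mu(s,a)$.

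If instead $\pi(a\mid s)\propto\mu(s,a)+\sigma$, then

$$
\|d^\pi-\mu\|_1\le2SA\sigma\quad\text{on each layer}. \tag{8}
$$

Indeed, $\sum_a|\mu(s)\pi(a\mid s)-\mu(s,a)|\le2A\sigma$ at each state, and propagation to the next layer does not increase $\ell_1$ errors.

## Appendix C. Complete proof of Theorem 1(b)

Constants $c,C$ in this appendix do not depend on $M$ or on time.

### C.1 A target policy

For $0<\Delta\le1$, define

$$
W_\Delta(y)=\max\{d^\pi(y):\mathrm{reg}(\pi)\le\Delta\},\qquad
q_\Delta(a\mid s)=\frac{W_\Delta(s,a)+\Delta}{\sum_b(W_\Delta(s,b)+\Delta)}.
$$

A superscript indicates the MDP when needed. Note that $q_\Delta\ge\Delta/(2A)$.

**Lemma 5.** *The following hold, with inequalities between policies read entrywise.*

1. *$d^\pi\le W_\Delta(1+\mathrm{reg}(\pi)/\Delta)$. For $\Delta\le\Delta'\le1$, the ratio $q_\Delta/q_{\Delta'}$ lies in $[\Delta/\Delta',\Delta'/\Delta]$.*
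2. *Let $K\ge1$. If $\pi\ge q_\Delta/K$, then $d^\pi\ge cK^{-H}W_\Delta$. If $\pi\le Kq_\Delta$, then $\mathrm{reg}(\pi)\le CK^H\Delta$.*
3. *For another MDP $M'$, put $\ell(y)=\|P(\cdot\mid y)-P'(\cdot\mid y)\|_1+|r(y)-r'(y)|$. If $W_\Delta(y)\ell(y)\le\Delta/(4HSA)$ for all $y$, then $q_\Delta^{M'}\le4q_\Delta^M$.*

*Proof.* For part 1, mix the occupancy of $\pi$, with weight $\Delta/(\Delta+\mathrm{reg}(\pi))$, with an optimal occupancy. The same mixing argument gives $W_\Delta\le W_{\Delta'}\le(\Delta'/\Delta)W_\Delta$, and the ratio bound follows.

For part 2, average the $SA$ occupancies attaining the maxima $W_\Delta(y)$. The result $\mu$ has regret at most $\Delta$ and satisfies $\mu\le W_\Delta\le SA\mu$. Thus $q_\Delta$ is within a factor $SA$ of the policy $q'\propto\mu+\Delta$. Occupancies and regret are polynomials of degree at most $H$ in the policy entries, with nonnegative coefficients. It therefore suffices to treat $q'$.

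By (8), $\mathrm{reg}(q')\le C\Delta$. Also $\mu(s)q'(a\mid s)\ge\mu(s,a)/A$, because $x/(x+\Delta)$ is increasing. Induction over layers gives $d^{q'}\ge A^{-H}\mu$.

For part 3, primes denote quantities in $M'$. Telescoping over layers and using part 1 gives

$$
|J(\pi)-J'(\pi)|,\ |d^\pi(y)-d'^\pi(y)|\le H\sum_{y'}d^\pi(y')\ell(y')\le\frac{\Delta+\mathrm{reg}(\pi)}4.
$$

The optimal values consequently differ by at most $\Delta/4$, and $|\mathrm{reg}'(\pi)-\mathrm{reg}(\pi)|\le\Delta/2+\mathrm{reg}(\pi)/4$. If either regret is at most $\Delta$, both are at most $2\Delta$. By the mixing argument, $W_\Delta+\Delta$ and $W'_\Delta+\Delta$ are then within a factor 2 of each other. ∎

### C.2 The decoder

Choose $0<\lambda<L-1$ and set $\rho=1+1/(2\lambda)$ and $B=6H+2$. Let $\delta>0$ be small, with $B\delta<1/4$. Use power registers

$$
\xi\approx n^{-1/2+\delta},\qquad\Delta\approx n^{-1/2+B\delta},
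$$

which satisfy $\xi_t\le\Delta_t$. Following the envelope construction of McShane (1934), define the *seed*

$$
F(s,a)=\sup_{M'}\ q_\Delta^{M'}(a\mid s)\,\bigl(2\min\{\xi,\Delta\}-\mathrm{err}(X,M')\bigr)_+,
$$

with $F=0$ when $\Delta=0$.

Every function under the supremum is Lipschitz in $(X,\xi,\Delta)$ with an absolute constant. For the dependence on $\Delta$, Lemma 5(1) bounds the change in $q$ by $1-\Delta/\Delta'$, and this is multiplied by at most $2\Delta$. Hence $F$ is Lipschitz. On $\mathcal E_t$,

$$
\xi_tq^M_{\Delta_t}\le F_t\le2\xi_t. \tag{9}
$$

Choose $L_0<L$ and $0<r_0<1$ with $1+\lambda+\lambda/\log(1/r_0)\le L_0$. Put

$$
\chi(x)=\mathrm{clip}_{[0,1]}\bigl(\log(1/x)/\log(1/r_0)\bigr),\qquad\chi(0)=1.
$$

A *bank* holds one row $u\in\mathbb R_+^A$ for each state $s$. Rows start at zero and follow (5) with

$$
G=-2g_{\rm clear}u+\eta g_{\rm inject}F(s,\cdot)+\lambda g_{\rm amp}\chi(\|u\|_1)u,
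$$

where $0<\eta\le1$ is fixed below. For large $N$, the total mass ever injected into a row is at most $\sum_t2A\xi_t/n_t\le1$. Amplification stops at mass one. Rows therefore remain nonnegative with mass at most 3.

Each turn of the clock takes the bank through one *pass*. Since $\vartheta_t-\omega\log\log n_t$ converges, the gates can be chosen so that every sufficiently late pass has a scale $\nu$ with the following schedule, written in terms of $x$ where $n=\nu^x$.

| Gate | Vanishes outside | Equals one on |
|---|---|---|
| clear | $(1/10,\ 7/8)$ | $[1/8,\ 3/4]$ |
| inject | $(1,\ 1+\delta)$ | $[1+\delta/3,\ 1+2\delta/3]$ |
| amp | $(1+2\delta,\ \rho+10\delta)$ | $[1+3\delta,\ \rho+9\delta]$ |
| read | $(\rho+5\delta,\ \rho+8\delta)$ | $[\rho+6\delta,\ \rho+7\delta]$ |

Take $\omega$ small enough that this schedule fits in a quarter turn. The first three gates have disjoint cones. Use finitely many banks with rotated gates, so that some read gate always equals one.

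At state $s$, let $V$ be the sum over banks of $g_{\rm read}$ times row $s$. The action distribution is $V/\|V\|_1$ if $\|V\|_1\ge r_0$. Otherwise it is $V/r_0$, with the remaining mass spread uniformly. This readout is Lipschitz.

### C.3 Gain

Clip $v$ to $[0,1/\log N]$, and take $N$ large enough that $1+\omega/\log N\le L_0$. Order the register blocks as $v$, then $(\zeta,\xi,\Delta)$, then the banks.

The written value of each block is $L_0$-Lipschitz in that block. For a row in the $\ell_1$ norm, this follows from $|1-2g_{\rm clear}|\le1$ and $x|\chi'(x)|\le1/\log(1/r_0)$. Each written block is also $C$-Lipschitz in earlier blocks and independent of later ones. The frequencies $X$ enter only through $\eta F$.

Use the norm

$$
\|z\|=R^3|v|+R^2(|\zeta|+|\xi|+|\Delta|)+R\max_{\text{rows}}\|u\|_1,\qquad R\ge1.
$$

Then

$$
\mathrm{TV}(p,p')+\|z-z'\|\le(L_0+C/R)\|m-m'\|+CR\eta\|X-X'\|_\infty,
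$$

where $C$ is independent of $R$ and $\eta$. Choosing $R$ large and then $\eta$ small gives gain at most $L$.

### C.4 One pass

Consider a pass with large $\nu$, and write $\bar\xi=\nu^{-1/2+\delta}$ and $\bar\Delta(\nu)=\nu^{-1/2+B\delta}$. Clearing leaves each row with mass at most $C\nu^{-5/4}$.

During injection, both $\xi_t/\bar\xi$ and $\Delta_t/\bar\Delta(\nu)$ lie in $[\nu^{-\delta/2}/2,2]$. The seeds are added with total weight $\Gamma\ge\eta$. The leftover mass is negligible against every coordinate of $\Gamma\bar\xi q_{\bar\Delta(\nu)}$, since those coordinates are at least $c/\nu$.

Suppose $\mathcal E_t$ holds throughout injection. By (9), each row then has mass between $c\Gamma\bar\xi\nu^{-\delta/2}$ and $C\Gamma\bar\xi$. By Lemma 5(1), its normalization $\hat u$ satisfies

$$
\hat u\ge c\nu^{-\delta}q_{\bar\Delta(\nu)}. \tag{10}
$$

If in addition $F_t\le8\xi_tq_{\Delta_t}$ throughout injection, the same calculation gives

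$$
\hat u\le C\nu^\delta q_{\bar\Delta(\nu)}. \tag{11}
$$

Amplification preserves $\hat u$. If the mass stayed below $r_0$ until reading began, it would have grown by a factor at least

$$
c\nu^{\lambda(\rho-1+2\delta)}=c\nu^{1/2+2\lambda\delta}.
$$

This is impossible because it starts above $\nu^{-1/2}$. Every row being read therefore has mass at least $r_0$.

### C.5 Closing the loop

Consider an episode that starts at a large time $n$. Every bank read during it has scale

$$
n^{1/(\rho+8\delta)}\le\nu\le n^{1/\rho}.
$$

Those banks have finished injection, so the episode's policy is determined before it starts. Put $\Delta^*(n)=\bar\Delta(n^{1/\rho})$. Then $1\le\bar\Delta(\nu)/\Delta^*(n)\le n^{4\delta}$.

*Coverage.* Suppose the events $\mathcal E$ hold at all times in $[n^{1/(2\rho)},n]$. The episode's policy at each state is a convex combination of rows satisfying (10), so it is at least $n^{-6\delta}q_{\Delta^*(n)}$. By Lemma 5(2), the episode visits each $y$ with probability at least $cn^{-6H\delta}W_{\Delta^*(n)}(y)$. This step needs no assumption on the quality of earlier policies.

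*Identification.* Now let $n=n_t$ be large, and suppose the events hold on $[(n/2)^{1/(2\rho)},n]$. Apply coverage to the episodes completed in $[n/2,n]$. Their values of $\Delta^*$ are at least $\Delta_t$, so (6) gives

$$
X_t(y)+\xi_t\ge cn^{-6H\delta}W_{\Delta_t}(y).
$$

Any $M'$ contributing to the seed has $\mathrm{err}(X_t,M')<2\xi_t$. Hence $X_t(y)\ell(y)\le3(S+1)\xi_t$, and always $\ell(y)\le3$. By the choice of $B$, for large $n$,

$$
W_{\Delta_t}(y)\ell(y)\le Cn^{6H\delta}\xi_t\le\Delta_t/(4HSA).
$$

Lemma 5(3) gives $F_t\le8\xi_tq_{\Delta_t}$.

*Regret.* Suppose finally that the events hold on $[n^{1/(5\rho^2)},n]$. By (7), this fails with probability at most $C/n$. Identification applies throughout the injections of all banks read by the episode starting at $n$. By (11), its policy is at most $n^{6\delta}q_{\Delta^*(n)}$. Lemma 5(2) bounds its regret by $Cn^{6H\delta}\Delta^*(n)$.

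All thresholds on $n$ are independent of $M$. Summing over episodes gives

$$
\mathrm{Reg}_M(T)\le CT^{1-1/(2\rho)+(6H+B)\delta},\qquad1-\frac1{2\rho}=\frac{\lambda+1}{2\lambda+1}.
$$

Take $\lambda$ close to $L-1$ and then $\delta$ small. ∎

## Appendix D. Complete proof of Theorem 2

### D.1 An exploration design

Fix a model and numbers $0<\Delta\le1$ and $\sigma>0$ with $2HSA\sigma\le\Delta^2$. Fix scales $\beta_0,\dots,\beta_I$ with

$$
\beta_0=1,\qquad0<\beta_j\le K\beta_{j+1},\qquad\beta_I<2\Delta^2,
$$

where $K\ge1$. For any reward function, call the policy proportional to $(\sigma-\mathrm{gap})_+$ *near-greedy*. It loses at most $H\sigma$ against the optimum for that reward.

Let $\pi^0$ be near-greedy for $\Delta r$, and let $\pi^{y,j}$ be near-greedy for $\Delta r+\beta_j\mathbf 1_y$. With $\Phi=SA(I+1)$, define

$$
w_{y,j}=\frac\Delta{\Delta+\mathrm{reg}(\pi^{y,j})},\qquad
\mu=\frac1\Phi\sum_{y,j}\bigl[w_{y,j}d^{\pi^{y,j}}+(1-w_{y,j})d^{\pi^0}\bigr].
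$$

The *design* is the policy $\hat\pi\propto\mu+\sigma$.

**Lemma 6.** *In this model, $\mathrm{reg}(\hat\pi)\le3\Delta$. For all $\pi$ and $y$,*

$$
d^\pi(y)\le\frac{K\Phi}\Delta\bigl(\mathrm{reg}(\pi)+2\Delta\bigr)\bigl(d^{\hat\pi}(y)+2\Delta^2\bigr).
$$

*Proof.* Both $\mathrm{reg}(\pi^0)$ and $w_{y,j}\mathrm{reg}(\pi^{y,j})$ are at most $\Delta$. By (8), passing from $\mu$ to $\hat\pi$ changes the value and each occupancy by at most $\Delta^2$. This proves the first claim.

Put $\theta=\Delta(\mathrm{reg}(\pi)+2\Delta)$. The second claim is immediate if $d^\pi(y)<\theta$. Otherwise take the largest $j$ with $\beta_jd^\pi(y)\ge\theta$. Then $j<I$, so $\beta_jd^\pi(y)<K\theta$. Comparing $\pi^{y,j}$ with $\pi$ under its modified reward gives

$$
\beta_jd^{\pi^{y,j}}(y)\ge\Delta\bigl(\mathrm{reg}(\pi^{y,j})+\Delta\bigr).
$$

Hence $\Phi\mu(y)\ge\Delta^2/\beta_j\ge\Delta^2d^\pi(y)/(K\theta)$, which suffices. ∎

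### D.2 Lower models

From frequencies $X$ and a radius $\xi$, form the model

$$
\tilde P(s'\mid y)=\frac{(X(y,s')-\xi)_+}{\max\{X(y),\xi\}},\qquad
\tilde r(y)=\frac{(X(y,\mathrm r)-\xi)_+}{\max\{X(y),\xi\}}.
$$

If $\mathrm{err}(X,M)\le\xi$, this model lies entrywise below $M$, and

$$
\ell(y):=\min\{1,\|(P-\tilde P)(\cdot\mid y)\|_1+r(y)-\tilde r(y)\}\le\frac{4S\xi}{\max\{X(y),\xi\}}. \tag{12}
$$

**Lemma 7.** *Let $M_{k-H},\dots,M_k$ be models below $M$, with corresponding quantities $d_j,J_j,\ell_j$. Let $\pi^\star$ be optimal in $M$. Then*

$$
J^\star-J_k(\pi^\star)\le H\sum_{j=k-H}^{k-1}\mathrm{leak}_j,\qquad
\mathrm{leak}_j=\sum_yd_j^{\pi^\star}(y)\ell_{j+1}(y).
$$

*Proof.* Run $\pi^\star$ in $M$, using Bernoulli rewards with the same means. For each $j$, independently discard a realized transition with probability $1-P_j/P$ and a unit reward with probability $1-r_j/r$. Let $\tau_j$ be the first step with a discard for $j$, or infinity if there is none.

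The run up to the first discarded transition, with the retained rewards, follows model $j$. Thus $J^\star-J_k(\pi^\star)\le H\Pr(\tau_k\le H)$. Moreover, the probability of reaching $y$ with no earlier discard for $j$ is at most $d_j^{\pi^\star}(y)$. Therefore

$$
\Pr\bigl(\tau_{j+1}\le\min\{\tau_j,H\}\bigr)\le\mathrm{leak}_j.
$$

If none of these $H$ events occurs, induction gives $\tau_{k-H+i}\ge i+1$, so $\tau_k>H$. ∎

### D.3 The clocked program

Set

$$
I=\lceil5/\varepsilon\rceil,\quad\delta=1/I,\quad Q=2H+10,\quad\omega=28(H+3)/\delta,\quad\kappa=100Q\omega,
$$

$$
\varphi=\frac1{4HQ\omega},\qquad C_1=\frac4{\sqrt\delta},\qquad C_2=\frac{800H^2S^2A\Phi C_1}\varphi.
$$

Use power registers

$$
\xi\approx C_1n^{-1/2+\delta},\quad\Delta\approx C_2n^{-1/2+4\delta},\quad\sigma\approx n^{-2},\quad\beta_j\approx n^{-j\delta}.
$$

Take $N$ to be a sufficiently large fixed polynomial in $S,A,H,1/\delta$. This meets every requirement on $N$ below.

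A *cycle* is one turn of the clock. Let $\nu_k$ be the time at which cycle $k$ starts, with $\nu_0=\nu_1=N$. A cycle increases $\log\log n$ by at most $14/\omega$, so

$$
\nu_{k+H+3}\le\nu_k^{1+\delta}. \tag{13}
$$

Divide the turn into $Q$ sectors of angle $\pi/Q$, each followed by an idle arc of the same angle. Each sector has a gate $g$ equal to one on its middle third. Write $h_t=\kappa g(\zeta_t)/(n_t+1)\le1$. The bounds on the clock increments give two facts:

- over each sector of cycle $k$, $\sum_th_t\ge50\log\nu_k$;
- an idle arc starting at time $n$ lasts at least $n/(Q\omega)\ge H$ steps.

Program registers start at zero, lie in $[0,1]$, and have $G=0$ outside their assigned sectors. There are two instructions.

*Load.* To load a register $u$ from a quantity $f\in[0,1]$, use $G=\kappa g(f-u)$ for one sector. The result is a convex combination of the old value and the values of $f$ in that sector. The weights are deterministic, and the old value has weight at most $\nu_k^{-50}$.

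*Quotient.* To compute $f_1/f_2$, where $0\le f_1\le f_2\le1$, load $(u_1,u_2)$ from $(f_1,f_2)$. In the next sector use

$$
G=\kappa g(1-u_2)(u_1,u_2).
$$

This preserves $u_1/u_2$ and the inequalities $0\le u_1\le u_2\le1$. Each step multiplies the odds $u_2/(1-u_2)$ by at least $1+h_t$, so the sector multiplies them by at least $\nu_k^{25}$. The output is $u_1$.

Cycle $k$ performs the following program.

1. Load a backup copy of the previous snapshot.
2. Load a new snapshot of $X$ and the power registers.
3. By quotients, compute the lower models $M_{k-1}$ and $M_k$ of the two snapshots.
4. By quotients, compute the policies $\pi^0$ and $\pi^{y,j}$ for $M_k$. Also compute a near-greedy policy $\pi_k^+$ for the entrywise maximum $M_k^+$ of the two models.
5. By quotients, compute the weights $w_{y,j}$.
6. By quotients, compute the design $\pi_k$.
7. Load the acting policy from $\pi_k^+$, one layer at a time in the order $H,\dots,1$. Then load it from $\pi_k$ in the order $1,\dots,H$.

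This uses $Q$ sectors. The readout returns the acting policy's row at the query state.

**Size and gain.** Whenever a transition or policy row is read, clip its cumulative sums to one and take differences. For policies, assign any missing mass to the last action. These operations make all rows valid and leave valid rows unchanged. The same rule defines $M_k^+$ if the maximum is not substochastic.

All numerators and denominators are then polynomial-size circuits of affine maps, products and maxima, computed by backward or forward recursion. Divide both by $A+H+1$, and clip to enforce $0\le f_1\le f_2\le1$.

These circuits have Lipschitz constant $\Lambda=\mathrm{poly}(S,A,H)$ in the sup norm. This bound is independent of $I$, because each output involves at most one index $(y,j)$ or an average over such indices. Gates are $O(Q)$-Lipschitz, and $N,C_1,C_2$ appear only in the start token and its score. The decoder therefore has the stated size, weights and gain.

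**Numerical error.** Define the *ideal snapshot* by dropping the old value from its load and renormalizing the weights. Define ideal models and policies by exact computation from ideal snapshots. From now on $M_k,\pi_k,\pi_k^+,X_k,\xi_k,\Delta_k,\sigma_k$ denote these ideal objects.

Put $n=\nu_{k-1}$. The snapshot and its backup have error at most $2n^{-25}$. By (13), every ideal denominator is at least $n^{-3}$. Suppose a quotient's inputs have error at most $E$, where $n^{-25}\le E\le2n^{-10}$. Its loaded pair has error at most $2nE$, so $u_2\ge n^{-3}/2$. Its output has error at most

$$
8n^4E+2n^{-22}\le n^5E.
$$

After the four quotient stages the error is at most $2n^{-5}$. The backup is meaningless in cycle 1, but $\pi_1$ does not use it.

An episode meets at most one sector. In cycle $k\ge2$ it therefore follows, up to total variation error $1/\nu_{k+1}$, a *hybrid* of the following form. For some layer $h$ and some $j\in\{k-1,k\}$, it uses $\pi_j$ before $h$, a mixture of $\pi_j$ and $\pi_k^+$ at $h$, and $\pi_k^+$ after $h$. This policy is determined before the episode starts.

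From the end of cycle $k$'s last sector through the next snapshot, episodes follow $\pi_k$ up to the same error, for every $k\ge1$. At each time $t$ in that snapshot sector, at least $\varphi n_t$ such episodes have been completed, by the length of the idle arc.

### D.4 Regret

Call a cycle *good* if $\mathcal E_t$ holds throughout it. Since $n^{2\delta}\ge2\delta\log n$, we have $n_t\xi_t^2/2\ge4\log n_t$. By (7) and (13), for $k>H$ the cycles $k-H,\dots,k$ are all good with probability at least $1-1/\nu_k$.

The inequalities defining $\mathrm{err}\le\xi$ survive averaging. Thus $M_k\le M$ when cycle $k$ is good. Define

$$
e_k=\begin{cases}J^\star-J_k(\pi^\star),&\text{cycle }k\text{ good},\\H,&\text{otherwise},\end{cases}
\qquad\bar\Delta_k=C_2\nu_k^{-1/2+4\delta}.
$$

By (13),

$$
\tfrac12\nu_k^{-\delta/2}\bar\Delta_k\le\Delta_k\le2\bar\Delta_k,\qquad
\xi_{k+1}\le2C_1\nu_k^{-1/2+\delta}.
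$$

For our choice of $N$, the hypotheses of Lemma 6 hold with $K=4\nu_k^{2\delta}$, and $2\Delta_k^2\le\nu_k^{-1/2}$.

Suppose cycles $k$ and $k+1$ are good. Apply (6) to the episodes following $\pi_k$, and average over the next snapshot. This gives

$$
X_{k+1}(y)+2\xi_{k+1}\ge\varphi\,d^{\pi_k}(y)\ge\varphi\,d_k^{\pi_k}(y).
$$

Together with (12), it follows that

$$
\ell_{k+1}(y)\bigl(d_k^{\pi_k}(y)+2\Delta_k^2\bigr)\le\frac{25SC_1}\varphi\nu_k^{-1/2+\delta}.
$$

The regret of $\pi^\star$ in $M_k$ is at most $e_k$. Lemma 6 and the choice of $C_2$ now yield

$$
\mathrm{leak}_k\le\frac{\nu_k^{-\delta/2}}{4H^2}\bigl(e_k+4\bar\Delta_k\bigr).
$$

By Lemma 7, for $k>H$,

$$
\mathbb Ee_k\le\frac1{4H}\sum_{j=k-H}^{k-1}\nu_j^{-\delta/2}\bigl(\mathbb Ee_j+4\bar\Delta_j\bigr)+\frac H{\nu_k}.
$$

For these $j$, (13) gives $\nu_j^{-\delta/2}\bar\Delta_j\le\bar\Delta_k$. Induction therefore proves

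$$
\mathbb Ee_k\le4HN\bar\Delta_k. \tag{14}
$$

The base cases $k\le H$ hold because $e_k\le H$ and $\bar\Delta_k\ge1/N$.

It remains to bound the hybrids. Suppose cycles $k-1$ and $k$ are good, so that $M_{k-1},M_k\le M_k^+\le M$. Summing gaps by layer in $M_k^+$ shows that a hybrid of $\pi_j$ and $\pi_k^+$ loses at most $H\sigma_k$ relative to $\pi_j$. Its true value is therefore at least

$$
J_j(\pi_j)-H\sigma_k\ge J_j(\pi^\star)-3\Delta_j-H\sigma_k=J^\star-e_j-3\Delta_j-H\sigma_k.
$$

Its regret is thus at most $e_{k-1}+e_k+6\bar\Delta_{k-1}+H\sigma_k$. This bound also holds when either cycle is bad.

By (13), (14) and the numerical error bound, an episode starting at time $n$ after the first cycle has expected regret at most

$$
\mathrm{poly}(S,A,H,1/\delta)\,n^{-1/2+5\delta}.
$$

The first cycle has at most $N^2$ steps. Summing over episodes and using $5\delta\le\varepsilon$ completes the proof. ∎
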